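# On the role of the dimension in the convergence of a seventh order four step method

Claude

*Autonomous unpublished manuscript*

**Abstract:** A four step method evaluates the derivative at two points joined by a Newton step with factor $\Omega$. For $C^1$ operators on real Banach spaces, we determine how much follows from a Lipschitz condition imposed only on such pairs. Let $K_0$ be the center-Lipschitz constant and $\eta$ the length of the first Newton correction. For $0<\Omega<1$ and a sufficiently small pair constant, the method converges if $K_0\eta<1/2$. In every infinite-dimensional space the number $1/2$ cannot be raised: beyond it there are smooth operators without zeros whose pair constant is arbitrarily small. In finite dimension it can be raised, by an amount independent of the dimension and the norm, when $0<\Omega<2/3$. We also show that, for $\Omega\ne0$, the pair condition guarantees local order at least four exactly when $0<\Omega<2$, or when $\Omega\notin[0,2]$ and the dimension is finite.

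**Keywords:** Banach space; semilocal convergence; restricted Lipschitz condition; counterexample.

**MSC:** 65J15, 49M15, 47H10.

## 1. Introduction and Preliminaries

Let $X,Y$ be nonzero real Banach spaces, let $D\subset X$ be open, and let $F:D\to Y$ be continuously Fréchet differentiable. A solution $x^*$ of
$$F(x)=0\tag{1}$$
is to be approximated by the method
$$\begin{aligned}
y_n&=x_n-\Omega F'(x_n)^{-1}F(x_n),& z_n&=x_n-F'(y_n)^{-1}F(x_n),\\
w_n&=z_n-B_nF(z_n),& x_{n+1}&=w_n-B_nF(w_n),
\end{aligned}\tag{2}$$
where $B_n=2F'(y_n)^{-1}-F'(x_n)^{-1}$ and $\Omega\ne0$. The method goes back to Xiao and Yin [2]. It has order seven when $\Omega=1/2$ and $F$ is smooth. By *order $p$* we mean that $\|x_1-x^*\|=O(\|x_0-x^*\|^p)$ as $x_0\to x^*$.

Multiplying $F$ by an invertible linear operator does not change (2). So we take $Y=X$, with $F'(x_0)=I$ in semilocal statements and $F'(x^*)=I$ in local ones. Open and closed balls are written $U(x,r)$ and $U[x,r]$. Put
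$$N_\Omega v=v-\Omega F'(v)^{-1}F(v),\qquad N=N_1 .$$

Kantorovich's theorem [3] requires $F'$ to be Lipschitz on a ball. Later work combines this with a center-Lipschitz condition [4], restricts it to a smaller domain [5], or keeps only the center condition at the price of a smaller constant [6,7]. Regmi, Argyros, George and Argyros [1] require the Lipschitz inequality only between a point and its Newton iterate, and their proof applies it to the pair $(x_n,y_n)$. We study the condition for that pair, which is the one printed in [1] when $\Omega=1$. Here $K>0$.

**(P)** $\ \|F'(N_\Omega v)-F'(v)\|\le K\|N_\Omega v-v\|$ whenever $v\in D$, $F'(v)$ is invertible and $N_\Omega v\in D$.

The analysis in [1] does not settle what (P) implies. Its estimate (17) uses the Lipschitz inequality along a whole segment. Moreover, for $\Omega=1/2$ the scalar majorants of $\|y_n-x_n\|$ defined there at least double at each step, so its convergence criterion cannot be met.

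Condition (P) can indeed be weak. For example, let $X=\mathbb R$, $\Omega=2$ and
$$f(t)=t+\tfrac23t|t|^{1/2}.\tag{3}$$
With $a=|t|^{1/2}$ we have $N_2t=-t(1+a/3)/(1+a)$. Hence $|f'(N_2t)-f'(t)|\le\frac23|t|\le\frac12|N_2t-t|$, although $f'$ is not Lipschitz at the solution.

We show that the strength of (P) depends on whether $X$ has finite dimension. Under the hypotheses given in Section 2, the results are as follows.

| | $\dim X<\infty$ | $\dim X=\infty$ |
|---|---|---|
| Threshold for $K_0\eta$ when $K\eta$ is small, $\Omega=\frac12$ | at least $0.503$ | exactly $\frac12$ |
| Guaranteed relative residual when the center condition holds only on $U[x_0,\eta/2]$ and $K_0\eta,K\eta\le\varepsilon$ are small, $\Omega=\frac12$ | at most $e^{-c/\varepsilon}$ | $\frac12+O(\varepsilon)$ |
| Guaranteed order, $0<\Omega<2$ | at least $4$ | at least $4$ |
| Guaranteed order, $\Omega\notin[0,2]$ | at least $4$ | no $p>1$ |

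The finite-dimensional constants depend neither on the dimension nor on the norm, while the counterexamples exist in every infinite-dimensional space. We know of no earlier Kantorovich-type criterion with this property.

Section 2 contains the convergence results and Section 3 the counterexamples.

## 2. Convergence

For $\Omega\notin\{0,2\}$ define
$$\theta=|1-\Omega|,\qquad \lambda=\frac{|1-\theta|}{|\Omega|}\in(0,1],\qquad \nu=|\Omega|+\theta,\qquad L=\frac{3K}{\lambda}.$$
If $0<\Omega\le1$, then $\lambda=\nu=1$. Write $E=F'-I$. We first show that (P) yields a center-Lipschitz condition at the solution.

**Lemma 1.** *Suppose $F(x^*)=0$, $F'(x^*)=I$ and (P) holds. If $\theta>1$, suppose also that $\dim X<\infty$. Let $0<\rho\le\lambda/(4L)$. Let $C\subset D$ be the ball $U(x^*,\rho)$ or, if $0<\Omega<1$, any open convex set with $U(x^*,2L\rho^2)\subset C\subset U(x^*,\rho)$. Then, for $v\in C$,*
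$$\|E(v)\|\le L\|v-x^*\|.\tag{4}$$

**Proof.** Take $x^*=0$ and put $\theta'=(1+\theta)/2$. Suppose (4) holds on the segment $[0,v]$, where $0\ne v\in C$. Then $F'(v)$ is invertible, and $Nv=F'(v)^{-1}\int_0^1(E(v)-E(tv))v\,dt$ gives
$$\|Nv\|\le\frac{3L\|v\|^2}{2(1-L\|v\|)}<2L\|v\|^2<\frac\lambda2\|v\|.\tag{5}$$
We have $N_\Omega v=(1-\Omega)v+\Omega Nv$. So the inequality $\|Nv\|<\lambda\|v\|/2$ implies
$$\|N_\Omega v-(1-\Omega)v\|\le|1-\theta'|\,\|v\|,\qquad K\|N_\Omega v-v\|<L|1-\theta'|\,\|v\|.\tag{6}$$
By continuity of $F'$, (6) holds for all sufficiently small $v\neq0$ without assuming (4).

*Case $\theta<1$.* Here (6) gives $\|N_\Omega v\|\le\theta'\|v\|$. Summing (P) along the orbit of a small $v$, which tends to $0$, proves (4) near $0$.

Suppose (4) holds on $C\cap U(0,r)$, and let $0\ne v\in C\cap U(0,r/\theta')$. Let $[0,p]$ be the longest initial part of $[0,v]$ on which (4) holds. Then (5) and (6) apply to $p$, and $N_\Omega p\in C\cap U(0,r)$. For the second kind of set $C$, this uses $Np\in C$ and convexity. Hence (P) gives
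$$\|E(p)\|<L\theta'\|p\|+L(1-\theta')\|p\|=L\|p\|.$$
Continuity forces $p=v$. Repeating this enlargement proves (4) on $C$.

*Case $\theta>1$.* Let $w\in C$, and suppose (6) holds for $0<\|v\|\le\|w\|/\theta'$. The continuous map $v\mapsto v+(w-N_\Omega v)/(1-\Omega)$ sends $U[0,\|w\|/\theta']$ into itself, because $2\theta'-1=\theta$. By Brouwer's theorem, $w=N_\Omega v$ for some $v$ in this ball. Thus
$$\|E(w)\|\le\|E(v)\|+L(\theta'-1)\|v\|.$$
For small $w$, iteration along successive preimages gives (4). By (5), the same inequality extends (4) from $C\cap U(0,r)$ to $C\cap U(0,\theta'r)$, and hence to $C$. □

**Lemma 2.** *Under the hypotheses of Lemma 1, let $x_0\in C$ and put $e_n=\|x_n-x^*\|$. If $\nu e_0<\rho$ and $\nu Le_0\le1/10$, then method (2) is well defined, remains in $C$, and*
$$e_{n+1}\le20(\nu L)^3e_n^4,\qquad e_n\le50^{-(4^n-1)/3}e_0.\tag{7}$$

**Proof.** Take $x^*=0$. Suppose $x_n\in C$ and $e_n\le e_0$, and put $q=\nu Le_n\le1/10$. By (5), $y_n\in C$ and $\|y_n\|\le\nu e_n$. So $\|E(x_n)\|,\|E(y_n)\|\le q$, and
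$$\|z_n\|\le\frac{3q}{2(1-q)}e_n\le\frac53qe_n\le\frac{e_n}6,\qquad \|B_n-I\|\le\frac{3q}{1-q}\le\frac{10}3q.$$
For $p\in C$ with $\|p\|\le e_n/6$ we get
$$\|p-B_nF(p)\|\le\frac{10}3q\|p\|+\frac43\cdot\frac L2\|p\|^2\le\frac{31}9q\|p\|.$$
These bounds put $z_n,w_n,x_{n+1}$ in $C$ in turn, and give $e_{n+1}\le\frac53(\frac{31}9)^2q^3e_n\le20q^3e_n$. Induction yields (7). □

The choice $\rho=\lambda^2/(30K)$ gives the local result.

**Theorem 1.** *Suppose $0<\Omega<2$, or suppose $\Omega\notin[0,2]$ and $\dim X<\infty$. Let $F(x^*)=0$, $F'(x^*)=I$ and $U(x^*,\lambda^2/(30K))\subset D$, and let (P) hold. If $\|x_0-x^*\|<\lambda^2/(30\nu K)$, then method (2) converges to $x^*$ and (7) holds.*

For the semilocal analysis we use the following conditions $(H)$.

$(H_1)$ $F'(x_0)=I$ and $\eta=\|F(x_0)\|>0$.

$(H_2)$ $U(x_0,1/K_0)\subset D$, and $\|F'(v)-I\|\le K_0\|v-x_0\|$ on this ball.

$(H_3)$ Condition (P) holds.

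**Theorem 2.** *Let $0<\Omega<1$. Suppose $(H)$ holds with $K_0\eta\le h$ and $K\eta\le\kappa$, in one of the following cases.*

*(a) $X$ is arbitrary, $0<h<1/2$ and $\kappa=h(1-2h)/30$.*

*(b) $\dim X<\infty$ and $\Omega<2/3$, and $h>1/2$, $\kappa>0$ are suitable constants depending only on $\Omega$. For $\Omega=1/2$ one may take $h=0.503$ and $\kappa=10^{-5}$.*

*Then (1) has a unique solution $x^*$ in $U(x_0,1/K_0)$, method (2) is well defined, and*
$$\|x_n-x^*\|\le50^{-(4^n-1)/3}\|x_0-x^*\|.$$

**Proof.** The map $G(v)=v-F(v)$ strictly decreases distances in $U(x_0,1/K_0)$, which gives uniqueness. Increase $K_0$ to $h/\eta$, translate and rescale. We may then assume that $x_0=0$, $K_0=1$, $\eta=h<1$ and $K\le\kappa/h$.

*Existence.* We use the classical majorization of the modified Newton method [3]. Put $v_0=0$ and $v_{n+1}=G(v_n)$. Suppose
$$\|v_2-v_1\|\le h^2/2-\gamma,\qquad\gamma\ge0,\qquad h-\gamma<1/2.\tag{8}$$
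Define $d=\sqrt{1-2(h-\gamma)}$, $t_1=h$ and $t_{n+1}=h-\gamma+t_n^2/2$. Since $t_1<1$ and $t_2\ge t_1$, the sequence $t_n$ is nondecreasing with limit $1-d$. By $(H_2)$ and induction, $\|v_n\|\le t_n$ and $\|v_{n+1}-v_n\|\le t_{n+1}-t_n$. Hence $v_n$ converges to a solution with $\|x^*\|\le1-d$.

*Convergence.* Suppose in addition that $K\le d^2/30$. Since $\|F'(x^*)^{-1}\|\le1/d$, the operator $F'(x^*)^{-1}F$ satisfies (P) with constant $K/d$. Lemmas 1 and 2 apply to it with $L=3K/d\le d/10$, $\rho=1$ and $C=U(0,1)\cap U(x^*,1)$. This gives the error bound.

In case (a), both suppositions hold with $\gamma=0$.

*Case (b).* Suppose $0<r<1$ and $0<\tau\le h\min\{\Omega,1-\Omega\}$ satisfy
$$\tau+r(r+\Omega h+\tau)+\Omega r^2/2\le(1-\Omega)r.\tag{9}$$
Write $F(v)=v-v_1+Z(v)$, so that $\|Z(v)\|\le\|v\|^2/2$. Let $w\in[0,v_1]$ satisfy $\|w-\Omega v_1\|\le\tau$. The equation $N_\Omega v=w$ is equivalent to
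$$v=\frac{w-\Omega v_1-E(v)(v-w)+\Omega Z(v)}{1-\Omega}.$$
By (9), the right side maps $U[0,r]$ into itself. Brouwer's theorem gives a solution there, and (P) yields $\|E(w)\|\le r+2K$. We use this bound on the subsegment of length $2\tau$, and $(H_2)$ on the rest of $[0,v_1]$. This gives
$$\|v_2-v_1\|\le h^2/2-2\tau(\Omega h-r-2K).$$

If $\Omega<2/3$, then $\Omega/2<1-\Omega$. So we can fix $r<\Omega/4$ and $\tau<\frac12\min\{\Omega,1-\Omega\}$ for which (9) is strict at $h=1/2$. Put $\gamma=\tau\Omega/4$, and choose $h\in(\frac12,\frac12+\gamma)$ such that (9) still holds. Both suppositions are then satisfied with $\kappa=h\min\{\Omega/16,d^2/30\}$.

For $\Omega=1/2$ and $h=0.503$, take $r=0.07$ and $\tau=0.01$. Then (9) reads $0.03443\le0.035$. Since $K\le2\cdot10^{-5}$, (8) holds with $\gamma=0.0035$. Thus $d^2=0.001$ and $K\le d^2/30$. □

The effect of finite dimension is much larger when the center condition is known only on a ball too small to contain the Newton iterate of $x_0$.

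**Theorem 3.** *Let $0<\Omega<1$ and $\Omega/(2-\Omega)<\rho<1$. There are $c,\varepsilon_0>0$, depending only on $\Omega$ and $\rho$, with the following property. Let $\dim X<\infty$ and $U(x_0,2\eta)\subset D$. Suppose $(H_1)$ and (P) hold, and $\|F'(v)-I\|\le K_0\|v-x_0\|$ on $U[x_0,\rho\eta]$. If $K_0\eta,K\eta\le\varepsilon\le\varepsilon_0$, then*
$$\inf_D\|F\|\le\eta e^{-c/\varepsilon}.$$

**Proof.** Take $x_0=0$ and $\eta=1$. Put $\theta'=1-\Omega/2$, and fix $\rho'<\rho$ with $(1+\theta)\rho'>\Omega$. Define
$$v_0=0,\quad v_{n+1}=v_n-\Omega F(v_n),\quad a_n=\|F(v_n)\|,\quad\rho_n=\rho-C_0n\varepsilon,\quad V_n=U[v_n,\rho_na_n],$$
where $C_0$ is chosen below. We may assume that no $a_n$ vanishes. The induction hypothesis is that $a_j\le(\theta')^j$ for $j\le n$, and
$$\|E\|\le\varepsilon_n:=\varepsilon\Big(1+3\sum_{j<n}a_j\Big)\quad\text{on }V_n.$$
It holds for $n=0$. Assume it for some $n$ with $\rho_n\ge\rho'$, and note that $\varepsilon_{n+1}\le7\varepsilon/\Omega$.

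On $V_n$ we have $F(v)=F(v_n)+v-v_n+O(\varepsilon a_n)$. Hence, for small $\varepsilon_0$,
$$\|N_\Omega v-v_{n+1}-\theta(v-v_n)\|\le C_1\varepsilon a_n,\qquad\|N_\Omega v-v\|\le3a_n,$$
with $C_1$ depending only on $\Omega$. Brouwer's theorem, applied to $v\mapsto v+(w-N_\Omega v)/\theta$, shows that $N_\Omega(V_n)$ contains every point $w$ of
$$V'=U[v_{n+1},(\theta\rho_n-C_1\varepsilon)a_n].$$
Since $\|v_{n+1}\|\le2(1-(\theta')^{n+1})$, this ball lies in $U(0,2)$. By (P), $\|E\|\le\varepsilon_{n+1}$ on $V'$.

For small $\varepsilon_0$, the radii of $V_n$ and $V'$ add up to at least $\Omega a_n$. The two balls therefore cover $[v_n,v_{n+1}]$, and integration gives $a_{n+1}\le(\theta+7\varepsilon)a_n\le\theta'a_n$. With $C_0=(C_1+7)/\theta$ we obtain $V_{n+1}\subset V'$, which completes the step.

The induction reaches an index $n\ge(\rho-\rho')/(C_0\varepsilon)$, and there $a_n\le(\theta')^n$. □

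## 3. Examples

Each of the three uses of Brouwer's theorem above is essential.

**Theorem 4.** *Let $X$ be any infinite-dimensional real Banach space.*

*(a) Let $0<\Omega<1$, $K_0\eta>1/2$, $K>0$ and $R\ge1/K_0$. There is a $C^\infty$ operator $F:X\to X$, with everywhere invertible derivative and $\inf_X\|F\|>0$, that satisfies $(H)$ with $x_0=0$ and $D=U(0,R)$.*

*(b) Let $0<\Omega<1$, $0<\rho<1$ and $0<\varepsilon<1-\rho$. There is a $C^\infty$ operator $F:X\to X$ that satisfies the conditions imposed on $F$ in Theorem 3, with $K_0\eta,K\eta\le\varepsilon$, and has $\inf_X\|F\|\ge(1-\rho-\varepsilon)\eta$.*

*(c) Let $\Omega\notin[0,2]$, $K>0$ and $p>1$. There is a $C^1$ operator with $F(0)=0$ and $F'(0)=I$ that satisfies (P) on $U(0,1)$, and for which method (2) does not have order $p$ at $0$.*

We start from a scalar function and perturb it twice. One perturbation makes the step $v\mapsto N_\Omega v$ record the slope at $v$ in remote coordinates, where $v$ is almost zero. The other reads the latest record and reproduces that slope. Changing derivatives by small, fast oscillations is the corrugation technique of Nash [8] and Gromov [9]. The use of remote coordinates to escape Brouwer's theorem goes back to Kakutani [10].

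We need two published results.

- **Josefson–Nissenzweig theorem** [11,12]. Every infinite-dimensional Banach space has a sequence of norm-one functionals converging pointwise to zero.
- **Smooth approximation on $c_0$** [13]. Every real Lipschitz function on $c_0$ is a uniform limit of Lipschitz $C^\infty$ functions.

Let $d$ be Lipschitz on $c_0$ and let $a<b$. Composing an approximation of $d$ with a cutoff gives a Lipschitz $C^\infty$ function $c_0\to[0,1]$ that equals $0$ on $\{d\le a\}$ and $1$ on $\{d\ge b\}$. We call it a *switch for $d$ between $a$ and $b$*. Fix also a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

Choose $e\in X$ and $\varphi\in X^*$ with $\|e\|=\|\varphi\|=\varphi(e)=1$. Write $v=se+u$, where $s=\varphi(v)$ and $u\in X_0=\ker\varphi$. With $(a\otimes\varphi)v=\varphi(v)a$, put
$$F_f(v)=f(s)e+u,\qquad T_A=I+(A-1)\,e\otimes\varphi.$$
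Then $F_f'(v)=T_{f'(s)}$ and $\|T_A-T_B\|=|A-B|$.

**Lemma 3.** *If $\dim X=\infty$, there are bounded sequences $u_n\in X_0$ and $\ell_n\in X^*$ such that $\ell_n(u_m)=\delta_{nm}$, $\ell_n(e)=0$, and $\ell_n(v)\to0$ for every $v$.*

**Proof.** Take a Josefson–Nissenzweig sequence $g_k$ in $X_0^*$. For a finite-dimensional subspace $V\subset X_0^*$ we have $\liminf\operatorname{dist}(g_k,V)\ge1/2$. Otherwise, along a subsequence, $\|g_k-g\|\le a<1/2$ for some $g\in V$. Then $\|g\|\ge1-a$, whereas pointwise convergence gives $\|g\|\le a$.

Given the first $n-1$ pairs, put $\ell_n=g_k-\sum_{m<n}g_k(u_m)\ell_m$ with $k\ge n$ large. We can ensure that $\|\ell_n-g_k\|\le8^{-n}$ and that $\ell_n$ has distance more than $1/4$ from the span of the earlier functionals. This distance is the norm of $\ell_n$ on their common kernel. So that kernel contains $u_n$ with $\ell_n(u_n)=1$ and $\|u_n\|\le4$. Finally, extend each $\ell_n$ by $\ell_n(e)=0$. □

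The main construction comes next.

**Proposition 1.** *Let $\dim X=\infty$. Let either $J=\mathbb R$ and $m(s)=s$, or $J=\mathbb R\setminus\{0\}$ and $m(s)=|s|$. Let $f\in C^\infty(J)$, and let $a_\pm$ be continuous on $J$ with $0<a_-<f'<a_+$. Put*
$$\Sigma=\{(s,A):s\in J,\ a_-(s)\le A\le a_+(s)\},\qquad\sigma(s,A)=s-\Omega f(s)/A.$$
*Suppose*
$$(\sigma(s,A),A)\in\Sigma\quad\text{and}\quad m(\sigma(s,A))>m(s)\qquad\text{for }(s,A)\in\Sigma.\tag{10}$$
*If $J\ne\mathbb R$, suppose also that $\sigma(s,A)\to0$ as $s\to0$, uniformly on $\Sigma$.*

*Let $R>0$, and let $\varepsilon$ be a positive continuous function on $J$. Then there are a $C^\infty$ operator $F:\varphi^{-1}(J)\to X$ with invertible derivative, and a function $A(v)$ with $(s,A(v))\in\Sigma$ and $A(se)=f'(s)$, such that*
$$\|F(v)-F_f(v)\|\le\varepsilon(s),\qquad\|F'(v)-T_{A(v)}\|\le\varepsilon(s).\tag{11}$$
*Moreover, if $\|v\|\le R$, then $\varphi(N_\Omega v)\in J$ and*
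$$|\varphi(N_\Omega v)-\sigma(s,A(v))|\le\varepsilon(s),\qquad\|F'(N_\Omega v)-T_{A(v)}\|\le\varepsilon(s).\tag{12}$$

**Proof.** *Step 1: a covering.* For each $(s_0,A_0)\in\Sigma$ with $|s_0|\le R$, choose an open interval $I\ni\sigma(s_0,A_0)$ with compact closure in $J$. By (10), we can take it so short that $m(\sigma(s,A))>\sup_Im$ whenever $(s,A)\in\Sigma$ and $s\in I$. If $J\ne\mathbb R$, require also $\sup_Im<2|\sigma(s_0,A_0)|$.

Again by (10), there are $\beta\in C_c^\infty(I)$ with $a_-<f'+\beta<a_+$, and a compactly supported smooth $P:J\times(0,\infty)\to[0,1]$ equal to $1$ near $(s_0,A_0)$, such that
$$\sigma\in I,\qquad|f'(\sigma)+\beta(\sigma)-A|<\varepsilon(s)/4\qquad\text{on }\operatorname{supp}P.\tag{13}$$

Apply compactness over $[-R,R]$ if $J=\mathbb R$, and over each dyadic shell otherwise. We obtain at most countably many triples $(I_j,\beta_j,P_j)$ with $\max_jP_j=1$ on $\Sigma\cap\{|s|\le R\}$. Let $S_j$ be the projection of the compact set $\Sigma\cap\operatorname{supp}P_j$ to the $s$-axis.

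If $J\ne\mathbb R$, the $I_j$ shrink to $0$, and so do the $S_j$ because $|s|<|\sigma|$. Thus in both cases the two families are locally finite in $J$, and we can number them so that $\sup_{I_j}m$ is nonincreasing. The shortness of the intervals gives
$$S_j\cap I_{j'}\ne\emptyset\quad\Longrightarrow\quad j<j'.\tag{14}$$

Fix the following data.

- A continuous $\delta>0$ on $J$ such that $\delta\le\varepsilon$, $\ \delta\le\frac12\min_{S_j}\varepsilon$ on each $I_j$, and $\delta(s)\|T_A^{-1}\|\le\frac12$ on $\Sigma$.
- Cutoffs $\zeta_j\in C_c^\infty(I_j)$ with values in $[0,1]$, equal to $1$ near $\sigma(\operatorname{supp}P_j)$.
- Numbers $\Gamma_j$ with $\Gamma_j|\sigma-s|\ge3$ on $\Sigma\cap\operatorname{supp}P_j$.
- Integers $k_j>4$ and smooth $1$-periodic functions $\Phi_j$ such that $\Phi_j'=1$ on $[-2/k_j,2/k_j]$, and $a_-<f'+\Phi_j'(t)\beta_j<a_+$ for all $t$. These exist because, for large $k_j$, we can have $\Phi_j'\le1$ with arbitrarily small negative part.
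- Smooth $1$-periodic functions $Q_j$ with values in $[0,1]$, equal to $1$ on $[-1/k_j,1/k_j]$ and supported in $[-2/k_j,2/k_j]+\mathbb Z$.

A *label* is a pair $i=(j,l)$ with $1\le l\le k_j$. Labels are ordered lexicographically, and we write $I_i=I_j$, $S_i=S_j$, and so on. Let $\mathcal N(i)$ be the finite set of labels $i'$ with $I_{i'}\cap I_i\ne\emptyset$.

Assign two members of the system in Lemma 3 to each pair $(i,n)$, $n\ge1$. This gives linear maps $\pi_{i,n}:X\to\mathbb R^2$ and $\iota_{i,n}:\mathbb R^2\to X_0$, all of norm at most some $M$. The product $\pi_{i,n}\iota_{i',n'}$ is the identity for equal indices and zero otherwise. Also $\pi_{i,n}e=0$, and $\pi_{i,n}v\to0$ as $n\to\infty$. By local finiteness, we can choose $\rho_i>0$ with
$$\sum_{i:\,s\in S_i}2M\Gamma_i\rho_i\le\delta(s)/2\qquad(s\in J).\tag{15}$$

*Step 2: reading a record.* Put $\xi_{i,n}(v)=\chi(|\pi_{i,n}v|/\rho_i)$. For each $i$, only finitely many of these functions are nonzero near a given $v$. Hence $(\xi_{i',n})_{i'\in\mathcal N(i),\,n\ge1}$ is a Lipschitz $C^\infty$ map into $c_0$. The quantity
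$$d_i=\sup_n\Big(\xi_{i,n}-\sup\{\xi_{i',n'}:i'\in\mathcal N(i),\ n'>n\}\Big)\tag{16}$$
is a Lipschitz function of this sequence. Let $b_i(v)$ be $\zeta_i(s)$ times a switch for $d_i$ between $0$ and $1/(3|\mathcal N(i)|)$, and put
$$c_i=b_i\prod_{i'<i}(1-b_{i'}).$$
Each $c_i$ is nonnegative and smooth, with bounded derivative. We have $\sum c_i\le1$, with equality if some $b_i=1$. All $c_i$ vanish on $\mathbb Re$.

For frequencies $\Lambda_j$ to be chosen and $i=(j,l)$, define
$$\psi_i(s)=\frac{\beta_j(s)}{\Lambda_j}\Phi_j\Big(\Lambda_js-\frac l{k_j}\Big),\qquad p_i(s,A)=P_j(s,A)\,Q_j\Big(\Lambda_j\sigma(s,A)-\frac l{k_j}\Big),$$
$$A(v)=f'(s)+\sum_ic_i(v)\psi_i'(s).$$
Then $\max_ip_i=1$ on $\Sigma\cap\{|s|\le R\}$, and $\psi_i'=\beta_j\Phi_j'+O(1/\Lambda_j)$. For large $\Lambda_j$ we have $a_-<f'+\psi_i'<a_+$, so $(s,A(v))\in\Sigma$ by convexity.

By (13), for every sufficiently large $\Lambda_j$ there is $\tau_j>0$ with the following property. If $i=(j,l)$, $(s,A)\in\Sigma$, $p_i(s,A)>0$ and $|s'-\sigma(s,A)|\le\tau_j$, then
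$$\zeta_i(s')=1,\qquad|f'(s')+\psi_i'(s')-A|\le\varepsilon(s)/2.\tag{17}$$
We also require $\tau_j\le\min_{S_j}\varepsilon$, and $M\tau_j\le\rho_{i'}/2$ for $i'\in\mathcal N(i)$. The number $\tau_j$ depends on no frequency other than $\Lambda_j$.

*Step 3: writing a record.* Fix numbers $0<\alpha_1<\alpha_2<\dots<1/2$. The quantities
$$t_{i,n}(v)=\sup\{|1-\Omega|\,|\pi_{i',n'}v|/\rho_{i'}:i'\in\mathcal N(i),\ n'\ge n\}$$
decrease to $0$ as $n\to\infty$. They are Lipschitz functions of the $c_0$-valued linear map $v\mapsto(\pi_{i',n'}v)_{i'\in\mathcal N(i),\,n'\ge1}$. Let $1-\Theta_{i,n}$ be a switch for $t_{i,n}$ between $\alpha_n$ and $\alpha_{n+1}$.

If $\Theta_{i,n}(v)>0$, then $\Theta_{i,n+1}(v)=1$. Near any given point, $\Theta_{i,n}=1$ for all large $n$. Put $\omega_{i,n}=\Theta_{i,n}-\Theta_{i,n-2}$, where $\Theta_{i,0}=\Theta_{i,-1}=0$. For fixed $i$ and $v$, these numbers are nonnegative and sum to $2$. At most three are nonzero, and one equals $1$. Furthermore,
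$$\omega_{i,n}(v)>0\quad\Longrightarrow\quad t_{i,n}(v)<1/2.\tag{18}$$

Let $W_{i,n}(v)=\Gamma_i\rho_i\,p_i(s,A(v))\,\omega_{i,n}(v)$. This function is smooth, vanishes unless $s\in S_i$, and has bounded derivative. For further frequencies $\mu_{i,n}$, define
$$F(v)=F_f(v)+\sum_ic_i(v)\psi_i(s)e+\sum_{i,n}\frac{W_{i,n}(v)}{\mu_{i,n}}\,\iota_{i,n}(\sin\mu_{i,n}s,\,-\cos\mu_{i,n}s),$$
$$q(v)=\sum_{i,n}W_{i,n}(v)\,\iota_{i,n}(\cos\mu_{i,n}s,\,\sin\mu_{i,n}s)\in X_0 .$$
The sums are locally finite, so $F$ is $C^\infty$. By (15), $\|q(v)\|\le\delta(s)/2$.

*Step 4: choosing the frequencies.* Put
$$\mathcal E(v)=\|F(v)-F_f(v)\|+\|F'(v)-T_{A(v)}-q(v)\otimes\varphi\|.$$
The product rule gives
$$\mathcal E(v)\le\sum_{j:\,s\in I_j}\frac{C_j'}{\Lambda_j}+\sum_{i:\,s\in S_i}\sum_n\frac{C'_{i,n}}{\mu_{i,n}}.\tag{19}$$
Here $C_j'$ depends on no frequency, and $C_{i,n}'$ depends on none of the $\mu$'s. Our first requirement is $\mathcal E(v)\le\delta(s)/2$. It gives $\|F'(v)-T_{A(v)}\|\le\delta(s)$, and hence (11) and $\|F'(v)^{-1}\|\le2\|T_{A(v)}^{-1}\|$.

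With $\sigma=\sigma(s,A(v))$, the point
$$\hat v=\sigma e+(1-\Omega)u-(\sigma-s)q(v)\tag{20}$$
solves $(T_{A(v)}+q(v)\otimes\varphi)(\hat v-v)=-\Omega F_f(v)$. Therefore $\|N_\Omega v-\hat v\|\le C_j\mathcal E(v)$ for $s\in S_j$ and $\|v\|\le R$, with $C_j$ independent of all frequencies. Our second requirement is $\mathcal E(v)\le\tau_j/C_j$ for $s\in S_j$. It gives
$$\|N_\Omega v-\hat v\|\le\tau_j\qquad(s\in S_j,\ \|v\|\le R).\tag{21}$$

By (14), for $s\in S_j$ the first sum in (19) involves finitely many frequencies, all with index greater than $j$. So we can choose $\Lambda_1,\tau_1,\Lambda_2,\tau_2,\dots$ in this order, so that the first sum is at most half of each required bound. Each $\Lambda_j$ is subject to finitely many lower bounds, determined by earlier choices. We then choose the $\mu_{i,n}$ so large that the second sum is at most the other half.

*Step 5: the record is read correctly.* Let $\|v\|\le R$. Put $v^+=N_\Omega v$, $s'=\varphi(v^+)$ and $\mathcal S=\{i:p_i(s,A(v))>0\}$. The set $\mathcal S$ is nonempty. By (21), the first part of (12) holds, and (17) holds for every $i\in\mathcal S$. In particular $s'\in I_i$ and $\mathcal S\subset\mathcal N(i)$ for these labels.

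Call $(i,n)$ *written* if $W_{i,n}(v)>0$. Written pairs have labels in $\mathcal S$, and there are at most $3|\mathcal S|$ of them. From (18), (20) and (21) we obtain two facts.

1. Suppose $(i,n)$ is written, $i'\in\mathcal N(i)$, $n'\ge n$, and $(i',n')$ is not written. Then $|\pi_{i',n'}v^+|\le\rho_{i'}$, so $\xi_{i',n'}(v^+)=0$.
2. There is a written pair $(i_0,n_0)$ with $p_{i_0}=\omega_{i_0,n_0}=1$. For it $|\pi_{i_0,n_0}v^+|\ge3\rho_{i_0}-\rho_{i_0}$, so $\xi_{i_0,n_0}(v^+)=1$.

From now on $\xi$, $d_i$, $b_i$ and $c_i$ are evaluated at $v^+$.

Let $i\notin\mathcal S$. If $s'\notin I_i$, then $b_i=0$. Otherwise $i\in\mathcal N(i_0)$ and $i_0\in\mathcal N(i)$. The terms of (16) with $n\ge n_0$ are then nonpositive by fact 1, and those with $n<n_0$ are nonpositive by fact 2. Again $b_i=0$.

Next, start at $(i_0,n_0)$. Pass from the current pair to one attaining the inner supremum in (16), for as long as that supremum is positive. The second index increases strictly, and every pair visited is written by fact 1. So at most $3|\mathcal S|$ pairs are visited. The corresponding differences in (16) telescope to $1$. Hence some $i\in\mathcal S$ has $d_i\ge1/(3|\mathcal S|)\ge1/(3|\mathcal N(i)|)$, and so $b_i=1$.

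Thus the $c_i$ vanish outside $\mathcal S$ and sum to $1$. It follows that $A(v^+)$ is a convex combination of the numbers $f'(s')+\psi_i'(s')$, $i\in\mathcal S$. By (17), $|A(v^+)-A(v)|\le\varepsilon(s)/2$. Finally, $\|F'(v^+)-T_{A(v^+)}\|\le\delta(s')\le\varepsilon(s)/2$, which proves (12). □

Theorem 4 is proved by the next two examples.

**Example 1 (parts (a) and (b)).** Let $0<\Omega<1$ and $\eta,K,R>0$. Let $g$ be smooth, positive and nonincreasing, with $g=1$ on $(-\infty,b_0]$ for some $b_0>0$. Suppose $0<d<\eta-\int_0^\infty g$.

Define a smooth $f$ by $f(0)=-\eta$ and a choice of $f'$ with $g\le f'\le1$. We take $f'=1$ near $\Omega\eta$, and $f'=g$ outside an interval centered there of radius less than $(1-\Omega)b_0$. If this interval is short enough, then $\sup f<-d$. Fix $b>0$ such that $f'=1$ on $[-2b,2b]$ and on $[\Omega\eta-3b,\Omega\eta+3b]$.

For a small constant $\epsilon>0$, take $J=\mathbb R$, $a_-=(1-\epsilon)f'$ and $a_+=1+\epsilon$. Then $\sigma-s\ge\Omega d/2$ on $\Sigma$. To verify (10), it remains to show that $A\ge a_-(\sigma)$. This is clear if $A\ge1-\epsilon$. Otherwise $f'(s)<1$, so $s>b_0$ and
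$$\sigma\ge s+\Omega|f(s)|\ge s+\Omega(\eta-s)>\Omega\eta+(1-\Omega)b_0.$$
Hence $f'(\sigma)=g(\sigma)\le g(s)\le f'(s)$, as required.

Let $\widetilde F$ be given by Proposition 1 with constant tolerance $\epsilon$, and put
$$F=F_f+\chi(|s|/b)\,(\widetilde F-F_f).$$
For $|s|\le2b$, both $F'$ and $\widetilde F'$ equal $I+O(\epsilon)$. So $F'-\widetilde F'=O(\epsilon)$ on $X$, and $F'$ is everywhere invertible.

Let $\|v\|\le R$. If $|s|>2b$, the two operators have the same step at $v$, and (11) and (12) give $F'(N_\Omega v)-F'(v)=O(\epsilon)$. If $|s|\le2b$, then $\varphi(N_\Omega v)=\Omega\eta+(1-\Omega)s+O(\epsilon)$, so $F'=I+O(\epsilon)$ at both $v$ and $N_\Omega v$. In either case $\|N_\Omega v-v\|\ge\Omega d/4$. Therefore, for small $\epsilon$, condition (P) holds on $U(0,R)$, and
$$F(v)=v-\eta e\ \text{ for }|s|\le b,\qquad\|F'(v)-I\|\le1-g(s)+O(\epsilon),\qquad\|F(v)\|\ge d.\tag{22}$$

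For part (a), choose $0<k<K_0$ with $1/(2k)<\eta$. Approximating $\max\{1-ks,0\}$ from above, we can choose $g$ with $g(s)\ge1-ks$ for $s\ge0$ and $\int_0^\infty g<\eta$. Once the $O(\epsilon)$ term is below $(K_0-k)b$, (22) gives $\|F'(v)-I\|\le K_0|s|\le K_0\|v\|$ on all of $X$.

For part (b), take $R=2\eta$, $K_0=K=\varepsilon/\eta$, $b_0=\rho\eta$, $\int_{b_0}^\infty g<\varepsilon\eta$ and $d=(1-\rho-\varepsilon)\eta$. The center condition on $U[0,\rho\eta]$ follows from (22) once the $O(\epsilon)$ term is below $K_0b$. □

**Example 2 (part (c)).** Let $|1-\Omega|>1$, and choose $0<\alpha<1$ with $1+3\alpha<p$. Take $J=\mathbb R\setminus\{0\}$ and
$$g(s)=\frac{c|s|^\alpha}{1+|s|^\alpha},\qquad f(s)=s+\int_0^sg,\qquad a_-=1-g,\qquad a_+=1+2g.$$
On $\Sigma$ we have $\sigma/s=1-\Omega+O(c)$. So for small $c>0$ we get $|s|<|\sigma|=O(|s|)$ and $|\sigma-s|\ge|\Omega s|/2$. Since $g$ increases with $|s|$, (10) holds.

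Apply Proposition 1 with $R=1$ and $\varepsilon(s)=\epsilon s^2$, and put $F(v)=v$ on $X_0$. By (11), $F$ is $C^1$ on $X$, with $F'=I$ on $X_0$. This hyperplane is invariant under $N_\Omega$, so (P) holds there. Elsewhere in $U(0,1)$, (11) and (12) give, for small $\epsilon$,
$$\|F'(N_\Omega v)-F'(v)\|\le2\epsilon s^2\le K\big(|\Omega s|/2-\epsilon s^2\big)\le K\|N_\Omega v-v\|.$$

Start method (2) at $x_0=se$ and let $s\downarrow0$. Both $F'(x_0)$ and $F'(y_0)$ equal $T_{f'(s)}+O(s)$. Hence each of the last three substeps sends its argument $a$, where $\|a\|=O(s)$ and $t=\varphi(a)$, to
$$\Big(t-\frac{f(t)}{f'(s)}\Big)e+O(s\|a\|).$$
For $t=s$, the bracket is asymptotic to $\frac{\alpha c}{1+\alpha}s^{1+\alpha}$. For $t=o(s)$, it is asymptotic to $cs^\alpha t$. Consequently,
$$\|x_1\|\sim\frac{\alpha c^3}{1+\alpha}\|x_0\|^{1+3\alpha},\tag{23}$$
so the method does not have order $p$. □

**Remark 1.**

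(1) For $\Omega=2$ and $f$ as in (3), the operator $F_f$ satisfies (P) in every nonzero space. The computation leading to (23) applies with $\alpha=1/2$ and $c=1$, and gives the exponent $5/2$. Together with Theorem 1 and Theorem 4(c), this shows that (P) guarantees order four *if and only if* $0<\Omega<2$, or $\Omega\notin[0,2]$ and $\dim X<\infty$.

(2) In Theorem 4(b), the center condition alone gives $\|F(x_0-\rho F(x_0))\|\le(1-\rho+\varepsilon)\eta$. So the example is optimal up to $2\varepsilon\eta$.

## 4. Conclusion

For $0<\Omega<1$ and small $K\eta$, the semilocal threshold for $K_0\eta$ under conditions $(H)$ is exactly $1/2$ in every infinite-dimensional real Banach space. Above it a solution need not exist, so no other method or majorizing sequence can do better. For $0<\Omega<2/3$, which includes the seventh order method, the threshold exceeds $1/2$ if and only if the space has finite dimension. We have not determined the exact finite-dimensional threshold, and the radii and the bounds on $K\eta$ in Section 2 are not claimed to be optimal.
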